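# Counting Wrong Leaders: A Short Fixed-Confidence Analysis of Top-Two Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Shang et al. (2020) proved that the sampling rules TTTS and T3C, combined with a Bayesian or a Chernoff stopping rule, are $\delta$-correct and asymptotically $\beta$-optimal for Gaussian bandits with distinct means. We give a short proof that treats both sampling rules at once. Earlier proofs first show that every arm is sufficiently explored. Ours only counts the rounds in which the leader is wrong, and shows that their effect on the stopping statistic is at most linear in their number. The argument also bounds the second-order term of the sample complexity. A separate addition removes the assumption of distinct means.

## 1 Introduction

In best-arm identification (BAI), a learner draws rewards one at a time from $K$ unknown distributions, called arms, in order to find the one with the largest mean. A strategy specifies the arm $I_n$ to pull in round $n$, a time $\tau$ at which to stop, and an arm $J_\tau$ to recommend. In the fixed-confidence setting, the probability of a wrong recommendation must be at most a given $\delta$, and strategies are compared through $\mathbb E[\tau]$.

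Top-two sampling rules, introduced by Russo (2016), name a *leader* and a *challenger* in each round and pull the leader with probability $\beta$. Qin et al. (2017) bounded the sample complexity of one such rule, based on expected improvement. Shang et al. (2020) did the same for Top-Two Thompson Sampling (TTTS) and for its cheaper variant, Top-Two Transportation Cost (T3C). Their Theorem 1 is the subject of this paper. Jourdan et al. (2022) later gave a modular proof covering more leaders, challengers and reward distributions.

These three analyses share one plan. They first prove *sufficient exploration*: after a random time of finite mean, every arm has at least $\sqrt{n/K}$ pulls. They then prove, in turn, that the empirical means, the share of the best arm and the shares of the other arms settle within further random times of finite mean. In Shang et al. (2020) this takes about twenty lemmas and four appendices.

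Two later works are closer to our approach. Jourdan and Degenne (2023) fix a horizon and count the wrong leaders of a UCB-based rule. That argument loses a factor $1/\beta$, and for the sharp constant they return to the plan above. Nguyen and Dam (2026) obtain the sharp constant, with a remainder of the same order as ours, for a Bernoulli rule led by the empirical best arm. They work after the leader has become permanently correct, and their bounds in expectation need sufficient exploration, either imported or forced.

**Contributions.** (1) We prove the theorem of Shang et al. (2020), with their thresholds and for both stopping rules, through four short lemmas. There is no exploration stage and there are no random convergence times. We never compute the probabilities of pulling each arm, and TTTS and T3C differ in a single estimate. The only inequalities we import are Azuma–Hoeffding and the deviation bound of Kaufmann and Koolen (2021) that defines the threshold. As in the original proof, the latter serves only for $\delta$-correctness. (2) We bound the second-order term. (3) We extend the theorem to all Gaussian instances with a unique best arm. For these two rules in the Gaussian model, this answers a question of Jourdan et al. (2022).

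Several of the ideas are borrowed. That an over-sampled arm is no longer chosen as challenger goes back to Russo (2016), and Shang et al. (2020) compare the TTTS challenger with a ratio of Gaussian tails. Using one good event per horizon follows Garivier and Kaufmann (2016) and Jourdan and Degenne (2023). Charging a round to an under-sampled leader or challenger appears in the exploration proofs above and, as a counting device, in Jourdan, Degenne and Kaufmann (2023). Contribution (3) adapts the regret argument of Agrawal and Goyal (2013). The simplification comes from Lemmas 1 and 2 below, which together make the exploration stage unnecessary.

**Outline.** Section 2 defines the strategies and Section 3 the benchmark. Section 4 contains the whole proof of the main theorem. Section 5 treats tied means.

## 2 Bayesian BAI Strategies

There are $K\ge2$ arms. Arm $i$ gives $\mathcal N(\mu_i,\sigma^2)$ rewards with $\sigma$ known, and we rescale so that $\sigma=1$. The best arm is unique and is labelled $1$. We write $\Delta_j=\mu_1-\mu_j$.

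We may assume that successive pulls of arm $i$ reveal successive terms of an i.i.d. sequence, whose first $m$ terms have average $\hat\mu_i(m)$. Let $T_{t,i}$ be the number of pulls of arm $i$ before round $t$, and let $\mu_{t,i}=\hat\mu_i(T_{t,i})$.

### 2.1 Sampling rules

The first $K$ rounds pull each arm once. For $t>K$, the improper flat prior gives the posterior $\Pi_t=\bigotimes_i\mathcal N(\mu_{t,i},1/T_{t,i})$. Let $a_{t,i}$ be the probability under $\Pi_t$ that coordinate $i$ is the largest. For $i\ne j$, put

$$
Z_t(i,j)=\frac{\mu_{t,i}-\mu_{t,j}}{\sqrt{1/T_{t,i}+1/T_{t,j}}},\qquad
z_t(i,j)=\frac{\mu_i-\mu_j}{\sqrt{1/T_{t,i}+1/T_{t,j}}}.
$$

The transportation cost is $W_t(i,j)=\frac12\big(Z_t(i,j)^+\big)^2$, where $x^+=\max(x,0)$.

Fix $\beta\in(0,1)$. In round $t>K$, both rules draw $\theta_t\sim\Pi_t$ and take $i=\arg\max_k\theta_{t,k}$ as leader. They then choose a challenger $j\ne i$.

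- **TTTS** draws from $\Pi_t$ until the largest coordinate is some $j\neq i$. Thus $j$ is chosen with probability $a_{t,j}/(1-a_{t,i})$.
- **T3C** takes $j\in\arg\min_{k\ne i}W_t(i,k)$, breaking ties uniformly.

We say that round $t$ has *pair* $P_t=(i,j)$. An independent coin $b_t\sim\mathrm{Bernoulli}(\beta)$ is then tossed. The leader is pulled if $b_t=1$, and the challenger otherwise. Choosing a challenger even when $b_t=1$ does not change the law of the pulls. For the analysis, sampling continues forever.

### 2.2 Stopping and recommendation rules

Following Kaufmann and Koolen (2021), define the positive function

$$
\mathcal C^{g_G}(x)=\min_{1/2<\lambda<1}\frac{x+2\lambda-2\lambda\ln(4\lambda)+\ln\zeta(2\lambda)-\frac12\ln(1-\lambda)}{\lambda},\qquad x>0.
$$

The choice $\lambda=1-1/(x+3)$ shows that $\mathcal C^{g_G}(x)\le x+O(\ln(x+3))$. For $\delta\in(0,1)$, the thresholds are

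$$
d_{n,\delta}=4\ln(4+\ln n)+2\,\mathcal C^{g_G}\!\Big(\tfrac12\ln\tfrac{K-1}{\delta}\Big),\qquad
c_{n,\delta}=1-\tfrac1{\sqrt{2\pi}}\,e^{-\left(\sqrt{d_{n,\delta}}+1/\sqrt2\right)^2}.
$$

- The **Bayesian rule** stops at the first $n>K$ with $\max_i a_{n,i}\ge c_{n,\delta}$ and recommends $\arg\max_i a_{n,i}$.
- The **Chernoff rule** stops at the first $n>K$ with $\max_i\min_{j\ne i}W_n(i,j)>d_{n,\delta}$ and recommends $\arg\max_i\mu_{n,i}$.

We write $\tau_\delta$ for either stopping time.

## 3 The Optimality Notion

For $j\ne1$, let

$$
C_j(x,y)=\frac{\Delta_j^2}{2}\cdot\frac{xy}{x+y},\qquad
\Gamma_\beta^\star=\max_{\omega}\ \min_{j\ne1}C_j(\beta,\omega_j)>0,
$$

where $\omega$ ranges over probability vectors with $\omega_1=\beta$. Shang et al. (2020) call a strategy *asymptotically $\beta$-optimal* if $T_{n,1}/n\to\beta$ and $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\ln(1/\delta)\le1/\Gamma_\beta^\star$.

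From now on $\omega$ denotes a maximizer, which exists by compactness. As Russo (2016) observed, it equalizes the costs:

$$
C_j(\beta,\omega_j)=\Gamma_\beta^\star\qquad\text{for all }j\ne1.\tag{1}
$$

Indeed, each $C_j(\beta,\cdot)$ is continuous, strictly increasing and zero at $0$. If one cost exceeded $\Gamma^\star_\beta$, sharing a little of that arm's mass among the other suboptimal arms would raise the minimum.

## 4 Fixed-Confidence Analysis

Constants in $O(\cdot)$ depend only on $K$, $\beta$ and the means. They do not depend on $n$, $t$, $\delta$ or the random outcome. We write $\ell=\ln(1/\delta)$.

**Theorem 1.** *TTTS and T3C, with either stopping rule, are $\delta$-correct. If the means are distinct, then $\mathbb E[\tau_\delta]$ is finite for every $\delta$, $T_{n,i}/n\to\omega_i$ almost surely for every $i$, and for $\ell\ge3$,*

$$
\mathbb E[\tau_\delta]\le\frac{\ell}{\Gamma_\beta^\star}+O\big(\sqrt{\ell\ln\ell}\big).
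$$

*In particular, $\displaystyle\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\ln(1/\delta)}\le\frac1{\Gamma_\beta^\star}$.*

The proof has three steps. The **first step** is the error guarantee.

**Theorem 2.** *Under any sampling rule, both stopping rules satisfy $\mathbb P[\tau_\delta<\infty,\ J_{\tau_\delta}\ne1]\le\delta$.*

The other two steps are deterministic. They take place on a likely event $\mathcal E_n$, defined in Section 4.1. Let $L_n$ be the number of rounds $K<t<n$ whose leader is not arm $1$. The **second step** bounds this number.

**Lemma 1.** *If the means are distinct, then $L_n=O(\sqrt{n\ln n})$ on $\mathcal E_n$.*

The **last step** shows that wrong leaders do little harm, whenever they occur. It does not need distinct means.

**Lemma 2.** *Let $R=L_n+\sqrt{n\ln n}$. On $\mathcal E_n$, for all $i$ and all $j\ne1$,*

$$
T_{n,i}=\omega_i n+O(R),\qquad W_n(1,j)=\Gamma_\beta^\star n+O(R).
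$$

### 4.1 Core ingredients

Let $\varphi$ be the standard normal density and $Q(x)=\int_x^\infty\varphi$. For $x,s\ge0$,

$$
Q(x+s)\le e^{-s^2/2}Q(x),\qquad Q(x+1)\le\varphi(x+1)<Q(x).\tag{2}
$$

These follow by integrating, respectively, $\varphi(u+s)\le e^{-s^2/2}\varphi(u)$ over $u\ge x$, $\varphi(u)\le u\varphi(u)$ over $u\ge x+1$, and $\varphi(x+1)\le\varphi(u)$ over $[x,x+1]$.

Since $\Pi_t(\theta_j>\theta_i)=Q(Z_t(i,j))$, inclusion of events and a union bound give, for $i\ne j$,

$$
a_{t,j}\le Q(Z_t(i,j))\le1-a_{t,i}\le\sum_{k\ne i}Q(Z_t(i,k)).\tag{3}
$$

The Cauchy–Schwarz inequality gives

$$
\big(Z_t(i,j)-z_t(i,j)\big)^2\le T_{t,i}(\mu_{t,i}-\mu_i)^2+T_{t,j}(\mu_{t,j}-\mu_j)^2.\tag{4}
$$

The next lemma lets us handle the two stopping rules together.

**Lemma 3.** *Let $h=\sqrt{2d_{n,\delta}}$. If either rule stops at $n$ and recommends $i$, then $Z_n(i,j)>h$ for all $j\ne i$. If $Z_n(1,j)\ge h+1+\sqrt{2\ln K}$ for all $j\ne1$, then $\tau_\delta\le n$.*

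*Proof.* Both claims are immediate for the Chernoff rule. For the Bayesian rule, note that $1-c_{n,\delta}=\varphi(h+1)$. If $a_{n,i}\ge c_{n,\delta}$, then (3) and (2) give $Q(Z_n(i,j))\le\varphi(h+1)<Q(h)$, which is the first claim. Under the hypothesis of the second claim, they give
$$1-a_{n,1}\le K\,Q\big(h+1+\sqrt{2\ln K}\big)\le Q(h+1)\le\varphi(h+1).\qquad\blacksquare$$

**The good event.** For $n>K$, put $r=\sqrt{8\ln n}$, so that $e^{-r^2/2}=n^{-4}$ and $r=O(\sqrt n)$. Let $\mathcal E_n$ be the event that, for all $K<t\le n$ and all $i\ne j$:

- **(E1)** $\ |Z_t(i,j)-z_t(i,j)|\le2r$;
- **(E2)** if $P_t=(i,j)$, then $\ -r\le Z_t(i,j)\le\min_{k\ne i}Z_t(i,k)^++r$;
- **(E3)** $\ \big|\sum_{K<s<t}(b_s-\beta)\mathbf 1\{P_s=(i,j)\}\big|\le r\sqrt n$.

**Lemma 4.** *Under TTTS or T3C, $\mathbb P[\mathcal E_n^c]=O(n^{-3})$.*

*Proof.* We cover $\mathcal E_n^c$ by $O(n)$ events, each of probability at most $2n^{-4}$.

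(E1). For each $i$ and $m\le n$, the event $\sqrt m\,|\hat\mu_i(m)-\mu_i|>r$ has probability $2Q(r)\le n^{-4}$. If none of these events occurs, (4) gives (E1).

(E2). Fix $t,i,j$ and condition on the rounds before $t$. If $Z_t(i,j)<-r$, then by (3) arm $i$ leads with probability $a_{t,i}\le Q(Z_t(j,i))\le Q(r)\le n^{-4}$. For the upper bound, put $x=\min_{k\ne i}Z_t(i,k)^+$ and suppose that $Z_t(i,j)>x+r$. When $i$ leads, T3C never chooses $j$. By (3) and (2), TTTS chooses it with probability
$$\frac{a_{t,j}}{1-a_{t,i}}\le\frac{Q(x+r)}{Q(x)}\le n^{-4}.$$

(E3). The coin $b_s$ is independent of $P_s$ and of the past. The sum therefore consists of at most $n$ martingale differences in $[-1,1]$. By the Azuma–Hoeffding inequality, its absolute value exceeds $r\sqrt n$ with probability at most $2e^{-r^2/2}$. $\blacksquare$

### 4.2 Proof of Theorem 2

We use the following case of Theorem 9 of Kaufmann and Koolen (2021), which is Corollary 10 in their 2018 preprint. For unit-variance Gaussian arms, any sampling rule, any set $S$ of two arms and any $x>0$,

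$$
\mathbb P\Big[\exists n>K:\ \sum_{k\in S}\Big(\tfrac12T_{n,k}(\mu_{n,k}-\mu_k)^2-2\ln(4+\ln T_{n,k})\Big)\ge2\,\mathcal C^{g_G}(x/2)\Big]\le e^{-x}.
$$

Suppose that the strategy stops at $n$ and recommends $i\ne1$. Then $Z_n(i,1)>\sqrt{2d_{n,\delta}}$ by Lemma 3, whereas $z_n(i,1)<0$. By (4),
$$\sum_{k\in\{1,i\}}\tfrac12T_{n,k}(\mu_{n,k}-\mu_k)^2>d_{n,\delta}.$$
Since $T_{n,k}\le n$, the event above occurs with $S=\{1,i\}$ and $x=\ln((K-1)/\delta)$. A union bound over $i\ne1$ finishes the proof. $\blacksquare$

### 4.3 Proof of Lemma 1

A wrong leader cannot look much better than arm $1$, so it cannot look much better than its challenger either. As their means differ, one of the two must have few pulls.

Let $N_t(i,j)$ be the number of rounds $K<s<t$ with pair $(i,j)$. Each of these rounds pulls $i$ if $b_s=1$ and $j$ otherwise. Hence, for $K<t\le n$, (E3) gives

$$
T_{t,i}\ge\beta N_t(i,j)-r\sqrt n,\qquad T_{t,j}\ge(1-\beta)N_t(i,j)-r\sqrt n.\tag{5}
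$$

Fix a pair $(i,j)$ with $i\ne1$ that occurs before round $n$, and let $t<n$ be its last occurrence. Since $z_t(i,1)<0$, (E1) gives $Z_t(i,1)^+\le2r$. Then (E2) gives $|Z_t(i,j)|\le3r$, and (E1) gives $|z_t(i,j)|\le5r$. Therefore

$$
\tfrac12(\mu_i-\mu_j)^2\min(T_{t,i},T_{t,j})\le z_t(i,j)^2\le25r^2 .
$$

As $\mu_i\ne\mu_j$, one of $T_{t,i}$ and $T_{t,j}$ is $O(r^2)$. By (5), $N_n(i,j)=N_t(i,j)+1=O(r\sqrt n)$. Summing over these pairs bounds $L_n$. $\blacksquare$

### 4.4 Proof of Lemma 2

Throughout, $K<t\le n$. Let $D_{t,i}=T_{t,i}-\omega_it$ be the *surplus* of arm $i$, so that $\sum_iD_{t,i}=-1$.

**Step 1: the best arm.** Summing (E3) over all pairs gives $\sum_{K<s<t}b_s=\beta t+O(R)$. Whenever arm $1$ leads, $\mathbf 1\{I_s=1\}=b_s$. There are at most $L_n$ other rounds in the sum, so $D_{t,1}=O(R)$.

**Step 2: cost measures surplus.** Let $j\ne1$. We have $0<z_t(1,j)\le\Delta_j\sqrt n$. By (E1), $|Z_t(1,j)^+-z_t(1,j)|\le2r$, and in particular $Z_t(1,j)^+=O(\sqrt n)$. Squaring gives

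$$
W_t(1,j)=C_j(T_{t,1},T_{t,j})+O(R)=C_j(\beta t,T_{t,j})+O(R),
$$

where the second equality uses Step 1 and $0\le\partial_xC_j\le\Delta_j^2/2$. By (1) and homogeneity, $C_j(\beta t,\omega_jt)=\Gamma_\beta^\star t$. Moreover, for $0\le y\le t$,

$$
\partial_yC_j(\beta t,y)=\frac{\Delta_j^2}{2}\Big(\frac{\beta t}{\beta t+y}\Big)^2\in\Big[\frac{\beta^2\Delta_j^2}{8},\ \frac{\Delta_j^2}{2}\Big].
$$

By the mean value theorem, some $\kappa_{t,j}$ in this fixed interval satisfies

$$
W_t(1,j)=\Gamma_\beta^\star t+\kappa_{t,j}D_{t,j}+O(R).\tag{6}
$$

**Step 3: a challenger of arm 1 has little surplus.** Suppose that $P_t=(1,j)$. The surpluses sum to $-1$, so by Step 1 some $k\ne1$ has $D_{t,k}\le O(R)$. By (E2), $Z_t(1,j)^+\le Z_t(1,k)^++r$, and squaring gives $W_t(1,j)\le W_t(1,k)+O(R)$. Applying (6) to both sides yields $D_{t,j}\le O(R)$.

**Step 4: all surpluses are small.** Let $j\ne1$, and let $t<n$ be the last round with pair $(1,j)$. Between rounds $t$ and $n$, arm $j$ is pulled only when the leader is wrong. So Step 3 gives
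$$D_{n,j}\le D_{t,j}+1+L_n\le O(R).$$
If there is no such round, then $D_{n,j}\le T_{n,j}\le1+L_n$. Thus every $D_{n,i}$ is bounded above by $O(R)$. Since they sum to $-1$, every $|D_{n,i}|$ is $O(R)$. This is the first claim, and (6) at $t=n$ gives the second. $\blacksquare$

### 4.5 Proof of Theorem 1

Correctness is Theorem 2. For the sample complexity, we first show that on $\mathcal E_n\cap\{\tau_\delta>n\}$,

$$
\Gamma_\beta^\star n\le\ell+O\big(L_n+\sqrt{n\ln n}\big).\tag{7}
$$

This is trivial if $\ell\ge\Gamma_\beta^\star n$. Otherwise $d_{n,\delta}\le\ell+O(\ln n)=O(n)$. Since $\tau_\delta>n$, Lemma 3 provides $j\ne1$ with

$$
W_n(1,j)\le\tfrac12\big(\sqrt{2d_{n,\delta}}+1+\sqrt{2\ln K}\big)^2\le\ell+O(\sqrt n),
$$

and Lemma 2 gives (7).

By Lemma 1, the right side of (7) is at most $\ell+c\sqrt{n\ln n}$ for a constant $c$. Let $n^*(x)$ be the largest $n>K$ with $\Gamma_\beta^\star n\le x+c\sqrt{n\ln n}$, or $K$ if there is none. For $x\ge3$ this inequality forces $n=O(x)$, and substituting back gives

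$$
n^*(x)\le x/\Gamma_\beta^\star+O\big(\sqrt{x\ln x}\big).\tag{8}
$$

For $n>n^*(\ell)$, the event $\{\tau_\delta>n\}$ is contained in $\mathcal E_n^c$. Hence, by Lemma 4,

$$
\mathbb E[\tau_\delta]=\sum_{n\ge0}\mathbb P[\tau_\delta>n]\le n^*(\ell)+1+\sum_{n>K}\mathbb P[\mathcal E_n^c]=n^*(\ell)+O(1).
$$

This is finite, and (8) gives the stated bound. Finally, by the Borel–Cantelli lemma, almost surely $\mathcal E_n$ holds for all large $n$. Lemmas 1 and 2 then give $T_{n,i}/n\to\omega_i$. $\blacksquare$

## 5 Tied Suboptimal Arms

Distinct means were used only in Lemma 1. Replacing that lemma gives a stronger result.

**Theorem 3.** *All conclusions of Theorem 1 hold whenever the best arm is unique.*

Let $\varepsilon=\frac12\min_{j\ne1}\Delta_j$ and $y=\mu_1-\varepsilon$. Let $M$ be the total number of rounds $t>K$ with $\max_i\theta_{t,i}\le y$. We bound $M$ by the method of Agrawal and Goyal (2013); see also Lattimore and Szepesvári (2020, Chapter 36) for its Gaussian version.

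**Lemma 5.** $\mathbb E[M]<\infty$.

*Proof.* Put $p_t=\Pi_t(\theta_1>y)$ and $q_t=\Pi_t(\max_{j\ne1}\theta_j\le y)$. Given the past, round $t$ is counted in $M$ with probability $(1-p_t)q_t$, and it pulls arm $1$ with probability at least $\beta p_tq_t$. Each value of $T_{t,1}$ occurs in at most one round that pulls arm $1$. Therefore

$$
\beta\,\mathbb E[M]\le\mathbb E\sum_{t>K}\frac{1-p_t}{p_t}\mathbf 1\{I_t=1\}\le\sum_{m\ge1}\mathbb E\,\frac{Q(U_m)}{Q(-U_m)},
$$

where $U_m=\sqrt m\,(\hat\mu_1(m)-y)\sim\mathcal N(s,1)$ with $s=\varepsilon\sqrt m$.

For $u\ge0$, (2) gives $Q(u)/Q(-u)\le e^{-u^2/2}$. Also $Q(u)\ge\varphi(u)/(1+u)$, as follows by integrating
$$-\Big(\frac{\varphi(v)}{1+v}\Big)'=\varphi(v)\,\frac{1+v+v^2}{(1+v)^2}\le\varphi(v)$$
over $v\ge u$. Splitting according to the sign of $U_m$, we get

$$
\mathbb E\,\frac{Q(U_m)}{Q(-U_m)}\le\int_0^\infty e^{-u^2/2}\varphi(u-s)\,du+\int_0^\infty(1+u)\frac{\varphi(u+s)}{\varphi(u)}\,du
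\le e^{-s^2/4}+\Big(\frac1s+\frac1{s^2}\Big)e^{-s^2/2}.
$$

This is summable in $m$. $\blacksquare$

*Proof of Theorem 3.* Add to the definition of $\mathcal E_n$ the condition

- **(E4)** $\ \theta_{t,i}\le\mu_i+2r/\sqrt{T_{t,i}}$ for all $K<t\le n$ and all $i$.

Lemma 4 still holds. Its proof already excludes $\sqrt{T_{t,i}}\,(\mu_{t,i}-\mu_i)>r$, and $\sqrt{T_{t,i}}\,(\theta_{t,i}-\mu_{t,i})$ is standard normal given the past, so it exceeds $r$ with probability at most $n^{-4}$.

Work on $\mathcal E_n$ and fix a pair $(i,j)$ with $i\ne1$. Let $t<n$ be the last round with this pair that is not counted in $M$. If there is none, then $N_n(i,j)\le M$. Otherwise $\theta_{t,i}>y\ge\mu_i+\varepsilon$, so (E4) gives $T_{t,i}\le4r^2/\varepsilon^2$. By (5), $N_t(i,j)=O(r\sqrt n)$, and by the choice of $t$, $N_n(i,j)\le N_t(i,j)+1+M$. In place of Lemma 1 we thus have

$$
L_n=O\big(M+\sqrt{n\ln n}\big)\qquad\text{on }\mathcal E_n.
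$$

The right side of (7) is now at most $\ell+cM+c\sqrt{n\ln n}$ for a constant $c$. Defining $n^*$ with this constant, we obtain

$$
\tau_\delta=\sum_{n\ge0}\mathbf 1\{\tau_\delta>n\}\le n^*(\ell+cM)+1+\sum_{n>K}\mathbf 1\{\mathcal E_n^c\}.
$$

The function $\sqrt{x\ln x}$ is Lipschitz on $[3,\infty)$. So for $\ell\ge3$, (8) gives
$$n^*(\ell+cM)\le\ell/\Gamma_\beta^\star+O\big(\sqrt{\ell\ln\ell}+M\big).$$
Taking expectations and using Lemmas 4 and 5 proves the bound on $\mathbb E[\tau_\delta]$. Finiteness for $\ell<3$ follows because $n^*$ is nondecreasing. Since $M<\infty$ almost surely, the proportions converge as before. $\blacksquare$

## 6 Conclusion

The $\beta$-optimality of TTTS and T3C follows from two facts: the leader is rarely wrong, and a challenger of the best arm is never far above its optimal share. Neither requires showing beforehand that every arm is explored. With distinct means, the choice of leader and challenger enters only through (E2). The proof therefore applies to any top-two rule with an independent $\beta$-coin for which the failure probabilities of (E2) are summable in $n$.

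We have not optimized the constants in the remainder. We also rely on the Gaussian identity $\Pi_t(\theta_j>\theta_i)=Q(Z_t(i,j))$, so other reward models would need substitutes for (2)–(4).

## References

Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*. arXiv:1209.3353.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

Jourdan, M. and Degenne, R. (2023). Non-asymptotic analysis of a UCB-based Top Two algorithm. *NeurIPS*. arXiv:2210.05431.

Jourdan, M., Degenne, R., Baudry, D., de Heide, R. and Kaufmann, E. (2022). Top Two algorithms revisited. *NeurIPS*. arXiv:2206.05979.

Jourdan, M., Degenne, R. and Kaufmann, E. (2023). An $\varepsilon$-best-arm identification algorithm for fixed-confidence and beyond. *NeurIPS*.

Kaufmann, E. and Koolen, W. M. (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. *Journal of Machine Learning Research*, 22. arXiv:1811.11419.

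Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Nguyen, N. and Dam, T. (2026). Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951.

Qin, C., Klabjan, D. and Russo, D. (2017). Improving the expected improvement algorithm. *NeurIPS*. arXiv:1705.10033.

Russo, D. (2016). Simple Bayesian algorithms for best arm identification. *COLT*. arXiv:1602.08448.

Shang, X., de Heide, R., Kaufmann, E., Ménard, P. and Valko, M. (2020). Fixed-confidence guarantees for Bayesian best-arm identification. *AISTATS*. arXiv:1910.10945.
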